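# A cube law for the support bound of the nonparametric maximum likelihood estimator in Poisson mean vector estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what the choice of support costs in $g$-modeling of $n$ Poisson means. The means lie in $[0,b]$, their average is bounded away from zero, and the prior is fitted by exact maximum likelihood over all distributions on $[0,M]$, where $b\le M\le\infty$. Let $\ell_n=\log n/\log\log n$. We show that, up to constant factors and an additive constant, $n$ times the regret equals
$$d_n^2+\min(M,\sqrt{\ell_n})^3,$$
where $d_n$ is an explicit effective number of distinct means. This holds at every such mean vector, and also for random means. Without a support bound, the regret is therefore never of smaller order than $\ell_n^{3/2}/n$, and this is its order when the means take a bounded number of values. We also show that the largest fitted atom is $O_P(\ell_n^{3/4})$. Without a support bound, the exponent $3/4$ is attained along a subsequence even when all means are equal.

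**MSC2020 subject classifications:** Primary 62C12; secondary 62C25, 62G05.

**Keywords and phrases:** Compound decision problem, empirical Bayes, nonparametric maximum likelihood, Poisson mixture, regret.

## 1. Introduction

This paper concerns the estimation of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ from independent counts $X_i\sim Poisson(\theta_i)$. An estimator is judged by its regret, the excess of its average squared error over that of the best separable rule. In the terminology of [3], Robbins' estimator [14] is an instance of $f$-modeling. The standard instance of $g$-modeling inserts the nonparametric maximum likelihood estimator (NPMLE) of the prior [8] into the Bayes rule.

Park and Park [12] studied the latter estimator, which they call g-NPEB, following the Normal theory of [6]. The upper bound $b$ of the means is unknown, so they fit the prior on $[0,M]$ with $M$ increasing in $n$. Their proof takes $M$ of order $\log n$, and their computations use the sample range. In their Remark 3.4 they raise the possibility that the true regret is of smaller order than the rate $\ell_n^2/n$ of Robbins' estimator [2], where
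$$\ell_n=\log n/\log\log n .$$
We ask how the regret at a given mean vector depends on $M$. The answer also decides when that possibility occurs.

Most existing results concern the worst case. [13] proved that $\ell_n^2/n$ is the minimax empirical Bayes regret for bounded priors, and [5] showed that the NPMLE attains it when $M=b$. [15] treated heavy tails. [1] obtained the rate $\ell_n^2/n$ in the compound problem for Robbins' estimator and for minimizers of an unbiased risk estimate. Their worst-case bound for Bayes rules fitted on $[0,M]$ does not change while $M\lesssim\ell_n$.

The closest work is [18]. It proves that the NPMLE on a fixed compact set has regret $O(1/n)$ when the means are drawn from a finitely supported prior. The constant depends implicitly on the set and on the number of atoms. For the unconstrained NPMLE, [18] notes that the known adaptive bounds contain logarithmic factors. Both [5] and [18] evaluate the fitted rule at a new observation. We evaluate it at the observed counts, as [12] does.

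We show that the support bound contributes a term of order $M^3/n$, which stops growing at $M\asymp\sqrt{\ell_n}$. The only other term is $d_n^2/n$, where $d_n$ counts the distinct means that the data can resolve. To our knowledge, neither the dependence on $M$ nor the exponent $3/2$ of the unconstrained estimator has been identified before.

Several ideas in the proof have precedents. That distant mixture components supply nearly independent directions for fitting noise goes back to Hartigan [4]; see also [7]. Control of high moments by low moments near a finitely supported prior appears in [17, 18]. Our lower bound in $d_n$ is a quantitative form of the observation in [9] that the NPMLE can reproduce empirical frequencies. Local Hellinger bounds for the Poisson NPMLE, obtained by weighting the mixing distributions, are developed in [11].

Section 2 sets up the problem and Section 3 states the results. Section 4 presents the lemmas behind the main theorem. Examples and concluding remarks follow in Sections 5 and 6, and the Appendix contains the proofs.

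## 2. Simultaneous estimation with a support bound

Let $(\theta_i,X_i)$, $1\le i\le n$, be independent pairs with $X_i\mid\theta_i\sim Poisson(\theta_i)$, and let $G$ be the average of the laws of the $\theta_i$. For deterministic means, $G$ is their empirical distribution and we have the compound decision problem. For identically distributed means, $G$ is the prior.

Write $p(x|u)=e^{-u}u^x/x!$ and $p_G(x)=\int p(x|u)\,dG(u)$. The best separable rule is
$$t_G(x)=(x+1)p_G(x+1)/p_G(x).$$
Let $\widehat G$ maximize $\prod_i p_{G'}(X_i)$ over all distributions $G'$ on $[0,M]$, where $M$ is nonrandom and $M=\infty$ means no constraint. A maximizer exists, and its largest support point $\widehat u$ is at most $X_{(n)}=\max_iX_i$ [10, 16]. Maximizing over the sample range gives the same estimator as $M=\infty$. The g-NPEB rule is $\widehat t=t_{\widehat G}$, and its regret is
$$\mathrm{Reg}_n(M)=\frac1n\sum_{i=1}^nE\big\{(\widehat t(X_i)-\theta_i)^2-(t_G(X_i)-\theta_i)^2\big\}.$$

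## 3. Main results

Fix $a>0$ and $b\ge1$. We assume
$$G([0,b])=1,\qquad \int u\,dG(u)\ge a. \tag{3.1}$$
Up to the choice of constants, these are the boundedness and nondegeneracy conditions of [12] with $b$ fixed. The distribution $G$ may depend on $n$.

Let $d\omega(u)=e^{-u}dG(u)$. The $x$th moment of $\omega$ is $x!\,p_G(x)$, and its empirical estimate has standard error at most
$$\sigma_x=x!\sqrt{p_G(x)/n}.$$
Define
$$h_j=\min_{a_1,\dots,a_j\in[0,b]}\int\prod_{i=1}^j(u-a_i)^2\,d\omega(u),\qquad d_n=\min\{j\ge1:h_j\le\sigma_{2j}\}. \tag{3.2}$$
The quantity $h_j$ vanishes exactly when $G$ has at most $j$ support points. Thus $d_n$ is the first $j$ at which the departure from a $j$-point distribution falls below the noise level of the $2j$th moment.

**Notations.**

1. The positive constants $c,C$ depend only on $a$ and $b$ and may change from line to line. The constant $C_q$ may also depend on $q$.
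2. We abbreviate $t=t_G$, $d=d_n$, $m=M\wedge\sqrt{\ell_n}$ and $D=d+m$.
3. $y_+$ and $y_-$ are the positive and negative parts of $y$.
4. In all lemmas and proofs, (3.1) holds, $M\ge b$, and $n$ exceeds a threshold depending only on $a$ and $b$.

**Theorem 3.1.** *There are $c,C,n_0$, depending only on $a$ and $b$, such that under (3.1), for all $n\ge n_0$ and $M\in[b,\infty]$,*
$$c\big\{d_n^2+(M\wedge\sqrt{\ell_n})^3\big\}-C\ \le\ n\,\mathrm{Reg}_n(M)\ \le\ C\big\{d_n^2+(M\wedge\sqrt{\ell_n})^3\big\}.$$

*Proof.* Appendix A.1. □

**Remark 3.1.** Lemma 4.3 gives $d_n\le C\ell_n$. For the exact maximizer under (3.1), the question in Remark 3.4 of [12] therefore has the following answer. The regret is $o(\ell_n^2/n)$ if and only if $d_n=o(\ell_n)$. With either of the supports used in [12], it is at least $c\,\ell_n^{3/2}/n$ for large $n$.

The largest count is of order $\ell_n$. The next theorem shows how large a mean the NPMLE can assign to it.

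**Theorem 3.2.**

1. *Under the conditions of Theorem 3.1, $E\widehat u^2\le C\ell_n^{3/2}$.*
2. *Suppose that all $\theta_i$ equal a fixed $\lambda>0$ and that $M=\infty$. There are $c_\lambda>0$ and infinitely many $n$ for which $P\{\widehat t(X_{(n)})\ge c_\lambda\ell_n^{3/4}\}\ge c_\lambda$.*

*Proof.* Appendix A.9. □

We describe informally where the cube comes from. Measured in standard errors, a small atom at a large location $u$ affects mainly the frequencies of counts of order $u^2$. There are about $m$ essentially different effects of this kind, because counts much larger than $\ell_n$ do not occur. The NPMLE fits noise in a constant fraction of these directions, and each such fit adds about $u^2$ to the total loss. The sum is of order $m^3$. In addition, the NPMLE fits noise in a number of initial frequencies that is of order $d$, and the frequency of $x$ costs about $x$. The few largest counts need a separate argument.

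## 4. Proof of Theorem 3.1

This section states the lemmas, which are combined in Appendix A.1.

### 4.1. Reduction to the fitted frequencies

Let $N_x=\#\{i:X_i=x\}$, $\mu_x=np_G(x)=EN_x$ and $\widehat\mu_x=np_{\widehat G}(x)$. Put
$$\xi_x=\frac{N_x-\mu_x}{\sqrt{\mu_x}},\qquad z_x=\frac{\widehat\mu_x-\mu_x}{\sqrt{\mu_x}},\qquad \rho_x=\frac{N_x}{\widehat\mu_x}-1,\qquad r_x=\sqrt{\mu_x}\,\rho_x .$$
We use $\rho_x$ only when $X_{(n)}\ge1$, in which case every $\widehat\mu_x$ is positive. The first-order condition for the NPMLE [10, 16] reads
$$F(u):=\sum_{x\ge0}\rho_x\frac{u^x}{x!}\le0\ \text{ on }[0,M],\qquad F=0\ \text{ on the support of }\widehat G. \tag{4.1}$$

The rule $t$ is nondecreasing and takes values in $[t_0,b]$, where $t_0=ae^{-b}$. Since $(x+1)\mu_{x+1}=t(x)\mu_x$ and $x!/(x-j)!\ge(x/e)^j$,
$$\sigma_{x+1}=\sqrt{(x+1)t(x)}\,\sigma_x,\qquad \Big(\frac{x}{eb}\Big)^j\le\frac{\mu_{x-j}}{\mu_x}\le\Big(\frac{x}{t_0}\Big)^j\quad(0\le j\le x). \tag{4.2}$$
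Let $K=\max\{x:\mu_x\ge1\}$ and $K_0=K-10$. The bounds $ne^{-b}t_0^x/x!\le\mu_x\le nb^x/x!$ show that $K/\ell_n\to1$ uniformly in $G$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of sequences are Euclidean and are taken **over $0\le x\le K_0$ only**. Define
$$Q=\sum_xN_x(\widehat t(x)-t(x))^2,\qquad V=\sum_xN_x\log(N_x/\mu_x).$$

**Lemma 4.1.** $|n\,\mathrm{Reg}_n(M)-EQ|\le C\sqrt{EQ}$.

*Proof.* Appendix A.2. □

**Lemma 4.2.** *We have $\sum_x(\sqrt{\widehat\mu_x}-\sqrt{\mu_x})^2\le4V$ and $EV\le CK$. The event*
$$\Omega=\{V\le K^2,\ K-1\le X_{(n)}\le K+6\}$$
*satisfies $P(\Omega^c)\le CK^{-6}$ and $E(Q+\widehat u^2)1_{\Omega^c}\le C$. On $\Omega$, for $x\le K_0$,*
$$|\xi_x|+|z_x|+|r_x|\le CK,\qquad \Big|\frac{N_x}{\mu_x}-1\Big|+\Big|\frac{\widehat\mu_x}{\mu_x}-1\Big|\le CK^{-4},$$
*and $\|r-\xi+z\|\le K^{-2}$.*

*Proof.* Appendix A.3. □

### 4.2. The contribution of distant atoms

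For $B\subset(0,\infty)$, put $\nu_x^B=n\int_Bp(x|u)\,d\widehat G(u)$ and $v_x^B=\nu^B_x/\sqrt{\mu_x}$. We repeatedly use the identity
$$\frac{p(x|u)}{\sqrt{\mu_x}}=\frac{u}{\sqrt{x\,t(x-1)}}\cdot\frac{p(x-1|u)}{\sqrt{\mu_{x-1}}}. \tag{4.3}$$
For a constant $A\ge1$, let
$$w=\lceil AD^{2/3}\rceil,\qquad x_1=2d+w,\qquad x_2=2d+2w,$$
$$\alpha=2bx_1/w,\qquad \tau=\sqrt{x_2\,t(x_2-1)},\qquad \beta=2\sqrt{bK}.$$
The next lemma says that from $x_1$ onward, the fitting error is essentially nonnegative and comes from atoms above $\alpha$.

**Lemma 4.3.** *We have $2d\le K-cK/\log K$. The constant $A$ can be chosen, depending only on $a$ and $b$, so that $\alpha\le\tau$ and*
$$|z_x-v_x^{(\alpha,\infty)}|\le\epsilon_x:=2^{-(x-2d)}(1+\|z\|)\qquad(x\ge x_1), \tag{4.4}$$
$$\sum_{x<x_1}(v_x^B)^2\le\frac{\|v^B\|^2}{4D}\qquad(B\subset(\tau,\infty)). \tag{4.5}$$

*Proof.* Appendix A.4. □

Fix this $A$. Since $w\le CK^{2/3}$, we have $K_0-x_2\ge cK/\log K$ and $\tau\le\beta$. Also $\mu_{K+7}\ge cK^{-7}$, so on $\Omega$,
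$$\epsilon_x\le\tfrac12(1\wedge\sqrt{\mu_x})\qquad(K-\sqrt K\le x\le K+7). \tag{4.6}$$
The superscripts lo, mid and top refer to the sets $(\alpha,\tau]$, $(\tau,\beta]$ and $(\beta,\infty)$.

### 4.3. The noise available to distant atoms

For $u>0$, let $e_u(x)$ be the positive multiple of $p(x|u)/\sqrt{\mu_x}$ with $\|e_u\|=1$. Let $\kappa(u)$ be the mean of the distribution $e_u^2$ on $\{0,\dots,K_0\}$.

**Lemma 4.4.** *The variance of $e_u^2$ is at most $\kappa(u)$, and*
$$u^2\{1-e_u(K_0)^2\}/b\le\kappa(u)\le u^2/t_0.$$
*Put $B_0=(\beta,\infty)$. There is a nonrandom partition $B_1,\dots,B_J$ of $(0,M\wedge\beta]$ with $J\le Cm$ such that*
$$W_j=\sup_{u\in B_j}|\langle e_u,\xi\rangle|,\qquad \gamma_j=\sup_{u\in B_j}e_u(K_0)\qquad(0\le j\le J)$$
*satisfy $EW_j^q\le C_q$ for all $q\ge1$, $\gamma_0=1$ and $\sum_j\gamma_j\le C$. For $B\subset B_j$,*
$$|\langle v^B,\xi\rangle|\le2W_j\|v^B\|,\qquad v^B_{K_0}\le2\gamma_j\|v^B\|. \tag{4.7}$$
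*Finally, define*
$$\Lambda'=1+\Big(\frac1m\sum_jW_j^2\Big)^{1/2}+\sum_j\gamma_jW_j+\Big(\frac1D\sum_{x\le K_0}2^{-(x-4x_2)_+}\xi_x^2\Big)^{1/2}+\sum_{i=1}^K2^{-i}|\xi_{K-i}|,$$
$$\Lambda=\Lambda'+|\xi_K|+\sum_{x>K}N_x,\qquad H=1+\sum_{x=K+1}^{K+6}\frac{N_x}{\mu_x}.$$
*Then $E\Lambda^qH\le C_q$ for all $q\ge1$.*

*Proof.* Appendix A.5. □

The vectors $v^{B\cap B_j}$ are nonnegative, so $\sum_j\|v^{B\cap B_j}\|^2\le\|v^B\|^2$. Hence (4.7) and the Cauchy–Schwarz inequality give, for every $B\subset(0,\infty)$,
$$|\langle v^B,\xi\rangle|\le2\sqrt m\,\Lambda'\|v^B\|. \tag{4.8}$$

### 4.4. Upper bounds for the fit

Let $\Delta=\sum_x(\widehat\mu_x-\mu_x)\rho_x$. We separate the atoms above $\beta$ by writing
$$\widetilde\mu=\widehat\mu-\nu^{\rm top},\qquad \widetilde z=z-v^{\rm top},\qquad \pi_x=\nu_x^{\rm top}/\widehat\mu_x .$$

**Lemma 4.5.** *On $\Omega$:*

1. *$\Delta=n\int|F|\,d\omega$ and $\Delta+\|z\|^2\le CD\Lambda^2$.*
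2. *$\|v^{\rm mid}\|^2\le Cm\Lambda^2$ and $\|v^{\rm top}\|^2+\sum_{K_0<x\le K}\mu_x\pi_x^2\le C\Lambda^2$.*
3. *$\widetilde\mu_x\ge\mu_x/2$ for $x\le K+7$, and $|\widetilde z_x|\le C\Lambda$ for $K_0\le x\le K+7$.*

*Proof.* Appendix A.6. □

**Lemma 4.6.** *On $\Omega$, $(\rho_x)_-\le C\Lambda/\sqrt{\mu_x}$ for $x>K_0$, and $\widehat u^2\le CK^{3/2}\Lambda H$.*

*Proof.* Appendix A.7. □

### 4.5. Lower bounds for the fit

**Lemma 4.7.** *Let $U=E\,1_\Omega\sum_{x\le K_0}xz_x^2$. Then $U\ge cm^3-CmD$ and $U\ge cd^2-Cm^2$.*

*Proof.* Appendix A.8. □

## 5. Examples

**Few distinct means.** Suppose that (3.1) holds and that the means take at most $k$ values. Then $d_n\le k$. For bounded $M$, the regret is $O(k^2/n)$, with no separation condition on the values. For bounded $k$ and $M\to\infty$,
$$\mathrm{Reg}_n(M)\asymp\min(M^3,\ell_n^{3/2})/n .$$
So no diverging support bound keeps the rate $1/n$, although a slowly diverging one comes arbitrarily close. For $M=\infty$, the order remains $\ell_n^{3/2}/n$ as long as $k=O(\ell_n^{3/4})$.

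**A continuous component.** Let $G$ be a fixed bounded prior with a nonzero absolutely continuous part, as in Simulations 3, 4, 7 and 8 of [12]. Its density is bounded below on a set $S$ of Lebesgue measure $|S|>0$. The average of $\log|u-a_i|$ over $S$ is at least $\log(|S|/2e)$, so Jensen's inequality gives $h_j\ge c_G^j$ for some $c_G>0$. Since $\sigma_{2j}^2\le(2j)!\,b^{2j}/n$, we obtain $d_n\asymp\ell_n$. The regret is of order $\ell_n^2/n$ for every $M\ge b$.

**An intermediate prior.** Let $G=\sum_{i\ge1}2^{-i}\delta_{1+2^{-i}}$. Placing the $a_i$ at the first $j$ atoms gives $h_j\le2^{-j(j+1)}$. For any choice of the $a_i$, one of the first $j+1$ atoms is at distance at least $2^{-j-2}$ from all of them, so $h_j\ge e^{-Cj^2}$. Thus $d_n\asymp\sqrt{\log n}$. The regret is of order $(\log n)/n$ for fixed $M\ge3/2$, and of order $\ell_n^{3/2}/n$ for $M=\infty$.

**Approximate maximizers.** In [12], any prior whose likelihood is within a factor $e/n^2$ of the maximum is allowed. The upper bound in Theorem 3.1 does not extend to all such priors. Let all means equal $\lambda>0$, let $M=\infty$, and take $n=\lceil k/p(k|\lambda)\rceil$ with $k\to\infty$. Then $\mu_k\sim k\sim\ell_n$. With $\varepsilon=(\log n)/n$, the prior $(1-\varepsilon)\widehat G+\varepsilon\delta_k$ is allowed.

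By Lemma 4.2, with probability at least $1/2$ we have $N_k\ge k/2$ and $\widehat\mu_k\le Ck$. The new atom contributes $n\varepsilon\,p(k|k)\asymp(\log n)/\sqrt k$ to the fitted frequency of $k$. The estimate at $k$ is then at least $c(\log n)/\sqrt k$, and the regret is at least $c(\log n)^2/n$.

## 6. Concluding remarks

Under (3.1), the support bound does not affect the worst-case order of the regret of the exact NPMLE. It does affect the order at mean vectors with few distinct values, which are the vectors where $g$-modeling has the most to gain. Theorem 3.2 also bears on the search for mutation hot spots considered in [12]: the unconstrained fit can assign a diverging intensity to the largest count of a homogeneous sample.

Our results are asymptotic and $\ell_n$ grows slowly, so they do not measure these effects at moderate sample sizes. We have not determined the leading constants, and we have not treated growing $b$ or maximization over a grid.

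## Appendix A: Proofs

We use two standard moment bounds. Let $y$ be a nonrandom Euclidean unit vector indexed by $\{0,\dots,K\}$. Then $\sum_xy_x\xi_x=\sum_i\{g(X_i)-Eg(X_i)\}$, where $g(x)=y_x/\sqrt{\mu_x}$ for $x\le K$ and $g(x)=0$ otherwise. Here $|g|\le1$ and $\sum_iEg(X_i)^2=1$, so Rosenthal's inequality gives
$$E\Big|\sum_xy_x\xi_x\Big|^q\le C_q. \tag{A.1}$$
Also, the $j$th factorial moment of $N_x$ is at most $\mu_x^j$. Hence $EN_x^q\le C_q\mu_x$ for $x>K$.

### A.1. Proof of Theorem 3.1

By Lemma 4.1, it suffices to prove the stated bounds for $EQ$. Direct calculation gives
$$\widehat t(x)-t(x)=\frac{\sqrt{\mu_x}}{\widehat\mu_x}\Big\{\sqrt{(x+1)t(x)}\,z_{x+1}-t(x)z_x\Big\}. \tag{A.2}$$
The same identity holds with $\widetilde\mu$, $\widetilde z$ and $\widetilde t(x)=(x+1)\widetilde\mu_{x+1}/\widetilde\mu_x$ in place of $\widehat\mu$, $z$ and $\widehat t$.

*Upper bound.* Work on $\Omega$. Splitting the posterior at $\beta$ gives $|\widehat t(x)-t(x)|\le|\widetilde t(x)-t(x)|+\pi_x\widehat u$. Also $N_x/\mu_x\le C\Lambda H$ for every $x$. By (A.2) and Lemma 4.5(3),
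$$Q\le C\Lambda H\sum_{x\le K+7}(x+1)\widetilde z_x^2+2\widehat u^2\sum_xN_x\pi_x^2. \tag{A.3}$$

By Lemma 4.5, the indices $x<x_1$ contribute at most $CD^2\Lambda^2$ to the first sum. For $x\ge x_1$, we have $|\widetilde z_x|\le v_x^{\rm lo}+v_x^{\rm mid}+\epsilon_x$, and $\sum_{x\ge x_1}(x+1)\epsilon_x^2\le CD^2\Lambda^2$.

If $v=v^B$ with $B\subset(0,s]$ and $s\le\beta$, then (4.3) gives $xv_x^2\le s^2v_{x-1}^2/t_0$. In particular $v_x\le Cv_{x-1}$ for $x>K_0$, and
$$\sum_{x=x_1}^{K+7}(x+1)v_x^2\le C(D+s^2)\sum_{x=x_1}^{K_0}v_x^2 .$$
For $v^{\rm lo}$, take $s^2=\tau^2\le CD$; the last sum is at most $CD\Lambda^2$ by (4.4). For $v^{\rm mid}$, take $s=M\wedge\beta\le Cm$; the last sum is at most $Cm\Lambda^2$. The first sum in (A.3) is therefore at most $C(D^2+m^3)\Lambda^2$.

The second term in (A.3) vanishes unless $M>\beta$, and in that case $K^{3/2}\le Cm^3$. We have $N_x\pi_x^2\le2(v_x^{\rm top})^2$ for $x\le K_0$, $N_x\le C\Lambda\mu_x$ for $K_0<x\le K$, and $\sum_{x>K}N_x\le\Lambda$. Thus $\sum_xN_x\pi_x^2\le C\Lambda^3$ by Lemma 4.5(2). With Lemma 4.6, this yields
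$$Q1_\Omega\le C(d^2+m^3)\Lambda^4H .$$
Lemmas 4.2 and 4.4 complete the upper bound.

*Lower bound.* On $\Omega$, $N_x\mu_x/\widehat\mu_x^2\ge1/2$ for $x\le K_0$. Hence (A.2) gives
$$Q\ge\frac{t_0}{4}\sum_{x\le K_0}xz_x^2-b^2\|z\|^2,$$
and so $EQ\ge cU-CD$. Averaging the two bounds in Lemma 4.7,
$$EQ\ge c(d^2+m^3)-C(md+m^2)\ge\tfrac c2(d^2+m^3)-C'.\qquad\square$$

### A.2. Proof of Lemma 4.1

Let $S_x=\sum_i(\theta_i-t(x))1\{X_i=x\}$. Then
$$n\,\mathrm{Reg}_n(M)=EQ-2E\sum_x(\widehat t(x)-t(x))S_x.$$
By the Cauchy–Schwarz inequality, it suffices to show $\sum_xE(S_x^2/N_x)\le C$, where $0/0=0$. We have $ES_x=0$ and
$$ES_x^2\le n\int(u-t(x))^2p(x|u)\,dG(u)=\mu_xt(x)\{t(x+1)-t(x)\}.$$
Moreover, $|S_x|\le bN_x$ and $P(N_x<\mu_x/2)\le e^{-\mu_x/8}$. Therefore
$$E(S_x^2/N_x)\le2b\{t(x+1)-t(x)\}+b^2\mu_xe^{-\mu_x/8}.$$
The first terms telescope. The second terms have a bounded sum because $\mu_{x+1}\le\mu_x/2$ for $x\ge2b$. □

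### A.3. Proof of Lemma 4.2

Write $V=\sum_x\{N_x\log(N_x/\mu_x)-N_x+\mu_x\}$. The summands are nonnegative. They are at most $\xi_x^2$ for $x\le K$, and at most $N_x^2+N_x\log(1/\mu_x)+\mu_x$ for $x>K$. Since $\mu_{K+1+j}\le(b/K)^j$, Minkowski's inequality gives $EV^q\le C_qK^q$.

The same decay gives $EX_{(n)}^q\le C_qK^q$ and $P(X_{(n)}>K+6)\le CK^{-6}$. Also $P(N_{K-1}=0)\le e^{-K/b}$. Hence $P(\Omega^c)\le CK^{-6}$.

Squared Hellinger distance is at most Kullback–Leibler divergence, and $\widehat G$ has at least the likelihood of $G$. Therefore
$$\sum_x(\sqrt{N_x}-\sqrt{\mu_x})^2\le V,\qquad \sum_x(\sqrt{N_x}-\sqrt{\widehat\mu_x})^2\le V.$$
Thus $y_x=\sqrt{\widehat\mu_x}-\sqrt{\mu_x}$ satisfies $\sum_xy_x^2\le4V$. The assertions on $\Omega$ follow because $\sqrt{\mu_x}\ge cK^5$ for $x\le K_0$ and $r_x=(\xi_x-z_x)\mu_x/\widehat\mu_x$.

At an observed $x$, each of $x+1$, $t(x)$ and $\widehat t(x)$ is at most $X_{(n)}+b$. Moreover,
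$$\sqrt{\widehat\mu_x}\Big(\sqrt{\widehat t(x)}-\sqrt{t(x)}\Big)=\sqrt{x+1}\,y_{x+1}-\sqrt{t(x)}\,y_x,\qquad N_x\le2\widehat\mu_x+2(\sqrt{N_x}-\sqrt{\widehat\mu_x})^2 .$$
It follows that $Q\le C(X_{(n)}+b)^2V$, so $E(Q+\widehat u^2)^2\le CK^6$. The Cauchy–Schwarz inequality gives the bound on $\Omega^c$. □

### A.4. Proof of Lemma 4.3

*The bound on $d$.* Take all $a_i=t_0/2$ in (3.2). On $[0,b]$ we have $|u-t_0/2|\le\max\{t_0/2,(1-t_0/(2b))u\}$. Also $\int u^{2j}d\omega\ge t_0^{2j}\int d\omega$. Hence
$$h_j\le2e^{-cj}\int u^{2j}d\omega=2e^{-cj}\sigma_{2j}\sqrt{\mu_{2j}}.$$
By (4.2), $\mu_{2j}\le(CK)^{K+1-2j}$ for $2j\le K$. So $h_j\le\sigma_{2j}$ at $j=\lfloor(K-c'K/\log K)/2\rfloor$, provided that $c'$ is small.

*Proof of (4.4).* Let $P(u)=\prod_{i\le d}(u-a_i)$ attain $h_d$, and let $x=2d+s$ with $s\ge w$. For $u>b$, expand
$$u^x/P(u)^2=\sum_{i\ge0}g_iu^{s-i}.$$
The $g_i$ are nonnegative, and $\sum_ig_i\alpha^{-i}\le(1-b/\alpha)^{-2d}\le e^w$. The polynomial $q_x(u)=\sum_{i\le s}g_iu^{s-i}$ is the quotient of $u^x$ by $P^2$, so $R_x=u^x-P^2q_x$ has degree less than $2d$. For $0\le u\le\alpha$ we have $0\le q_x(u)\le\alpha^se^w$. For $u>\alpha$ we have $0\le R_x(u)/P(u)^2\le\alpha^se^w$. Consequently,
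$$|u^x1\{u\le\alpha\}-R_x(u)|\le\alpha^se^wP(u)^2\qquad(u\ge0). \tag{A.4}$$

Use the submultiplicative norm $|\sum_lc_lu^l|_\alpha=\sum_l|c_l|\alpha^l$. Then $|P^2|_\alpha\le\alpha^{2d}e^w$ and $|R_x|_\alpha\le2\alpha^xe^{2w}$. For $0\le l\le2d$ and $k=2d-l$, (4.2) gives
$$\frac{\sigma_l\alpha^{-l}}{\sigma_{2d}\alpha^{-2d}}\le\Big\{\frac{(\alpha^2/t_0)^k}{k!}\Big\}^{1/2}\le e^{\alpha^2/(2t_0)}.$$
Since $w^3\ge d^2$, we have $\alpha^2\le40b^2w$.

Put $d\widehat\omega=e^{-u}d\widehat G$, so that $\int u^l\,d(\widehat\omega-\omega)=\sigma_lz_l$. Every polynomial $g$ of degree at most $2d$ then satisfies
$$\Big|\int g\,d(\widehat\omega-\omega)\Big|\le C^w|g|_\alpha\,\alpha^{-2d}\sigma_{2d}\|z\|.$$
Apply this to $R_x$ and $P^2$. Together with (A.4) and $\int P^2d\omega\le\sigma_{2d}$, it gives
$$\sigma_x|z_x-v_x^{(\alpha,\infty)}|=\Big|\int u^x1\{u\le\alpha\}\,d(\widehat\omega-\omega)\Big|\le C_1^w\alpha^s\sigma_{2d}(1+\|z\|),$$
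where $C_1\ge1$ does not depend on $A$. Now $\sigma_x\ge(t_0x_1/e)^{s/2}\sigma_{2d}$ and $\alpha^2/x_1\le12b^2/A$. For large $A$, this proves (4.4). It also gives $\alpha^2\le t_0x_1\le\tau^2$.

*Proof of (4.5).* For $B\subset(\tau,\infty)$ and $1\le y\le x_2$, (4.3) gives $v^B_{y-1}\le\sqrt{y/x_2}\,v^B_y$. For $x<x_1$, therefore,
$$v_x^B\le e^{-w^2/(4x_2)}v_{x+w}^B\le e^{-AD^{1/3}/16}v^B_{x+w}.$$
For large $A$, the last factor is at most $1/(2\sqrt D)$. Squaring and summing proves (4.5). □

### A.5. Proof of Lemma 4.4

Let $Y$ have distribution $e_u^2$ on $\{0,\dots,K_0\}$. By (4.3),
$$(x+1)P(Y=x+1)=\phi(x)P(Y=x),\qquad \phi(x)=u^21\{x<K_0\}/t(x).$$
Thus $\kappa(u)=E\phi(Y)$, which gives both bounds on $\kappa(u)$. Since $\phi$ is nonincreasing, $EY(Y-1)=EY\phi(Y)\le\kappa(u)^2$. Hence $\operatorname{Var}Y\le\kappa(u)$.

We have $\partial_ue_u(x)=(x-\kappa(u))e_u(x)/u$, so $\|\partial_ue_u\|=\sqrt{\operatorname{Var}Y}/u\le t_0^{-1/2}$. Cut $(0,M\wedge\beta]$ from left to right into intervals on which the curve $u\mapsto e_u$ has length $1/2$, the last possibly shorter. There are at most $Cm$ of them.

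For $j\ge1$ and any fixed $u_j\in B_j$,
$$W_j\le|\langle e_{u_j},\xi\rangle|+\int_{B_j}|\langle\partial_ue_u,\xi\rangle|\,du .$$
For $u\in B_0$, (4.3) gives $e_u(K_0-i)\le2^{-i}e_u(K_0)$. Hence $W_0\le\sum_i2^{-i}|\xi_{K_0-i}|$ and $e_u(K_0)^2\ge3/4$. The moment bounds for all $W_j$ follow from (A.1) and Minkowski's inequality.

Within each $B_j$, including $B_0$, we have $\langle e_u,e_{u'}\rangle\ge3/4$. For $B\subset B_j$, write $v^B=\int_Be_u\,d\eta(u)$ with $\eta\ge0$. Then $\eta(B)\le2\|v^B\|$, which proves (4.7).

To bound $\sum_j\gamma_j$, put $Y'=K_0-Y$ and $y=EY'$. The distribution of $Y'$ is log-concave, so $P(Y'\ge i+k)\le P(Y'\ge i)P(Y'\ge k)$. Summing over $i,k\ge1$ gives $\operatorname{Var}Y'\le y+y^2$. For $u\le\beta$, we have $P(Y'=1)\ge cP(Y'=0)$, and thus $y\ge c$. It follows that
$$e_u(K_0)\|\partial_ue_u\|\le Cy\,e_u(K_0)/u=C\,\partial_ue_u(K_0).$$
So the integral of $e_u(K_0)$ with respect to arc length on $(0,\beta]$ is at most $C$. The function $e_u(K_0)$ increases to $1$ as $u\to\infty$. Hence $\gamma_0=1$, and for $1\le j\le J-2$, $\gamma_j$ is at most twice that integral over $B_{j+1}$. This gives $\sum_j\gamma_j\le C$.

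Since $x_2\le CD$, these bounds imply $E\Lambda^q\le C_q$. Changing one observation changes $\Lambda'$ by at most $C/\sqrt K$, because $\mu_x\ge cK$ for $x<K$. It changes $\Lambda$ by at most $C$. By independence,
$$E\Lambda^qN_x=\sum_iP(X_i=x)E(\Lambda^q\mid X_i=x)\le\mu_xE(\Lambda+C)^q .$$
Therefore $E\Lambda^qH\le C_q$. □

### A.6. Proof of Lemma 4.5

*Part 1.* Since $\sum_x\widehat\mu_x\rho_x=0$, we have $\Delta=-n\int F\,d\omega$. This equals $n\int|F|\,d\omega$ by (4.1) and $M\ge b$. Lemma 4.2 gives
$$\Delta\le\langle z,\xi\rangle-\|z\|^2+\|z\|+\sum_{x>K_0}(\widehat\mu_x-\mu_x)\rho_x. \tag{A.5}$$
Each summand equals $N_x+\mu_x-\widehat\mu_x-N_x\mu_x/\widehat\mu_x$, which is at most $(\sqrt{N_x}-\sqrt{\mu_x})^2$. The last sum is therefore at most $C\Lambda^2$.

Let $v=v^{(\tau,\infty)}$. By (4.4) and (4.5), $\|v\|\le C(1+\|z\|)$. By (4.3),
$$v_x^{\rm lo}\le\sqrt{x_2/x}\;v_{x-1}^{\rm lo}\qquad(x\ge x_2). \tag{A.6}$$
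Together with (4.4), this gives $|z_x-v_x|\le C2^{-(x-4x_2)}(1+\|z\|)$ for $4x_2\le x\le K_0$. Hence
$$\sum_{x\le K_0}2^{(x-4x_2)_+}(z_x-v_x)^2\le C(1+\|z\|)^2 .$$
Apply the Cauchy–Schwarz inequality to $\langle z-v,\xi\rangle$ and (4.8) to $\langle v,\xi\rangle$. We obtain $\langle z,\xi\rangle\le C\sqrt D\,\Lambda'(1+\|z\|)$. Substitution in (A.5) proves part 1.

*Part 2.* Let $B\subset(\tau,\infty)$, and write $\nu=\nu^B$, $v=v^B$ and $y_x=\nu_x/\widehat\mu_x\in[0,1]$. Integrating $e^{-u}F(u)$ over $B$ with respect to $\widehat G$ gives
$$0=\langle v,r\rangle+\sum_{x>K_0}y_x(N_x-\widehat\mu_x). \tag{A.7}$$
For $x\ge x_1$ we have $z_x\ge v_x-\epsilon_x$, and part 1 gives $\sum_{x\ge x_1}\epsilon_x^2\le C4^{-w}D\Lambda^2\le C\Lambda^2$. By (4.5) and part 1, $|\sum_{x<x_1}v_xz_x|\le C\Lambda\|v\|$. Thus $\langle v,z\rangle\ge\frac34\|v\|^2-C\Lambda\|v\|$, and
$$\langle v,r\rangle\le\langle v,\xi\rangle-\tfrac14\|v\|^2+C\Lambda^2 .$$

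For $K_0<x\le K$, (4.4) and (4.6) give $(1-y_x)\widehat\mu_x\ge\mu_x':=\mu_x-\frac12\sqrt{\mu_x}\ge\frac12\mu_x$. Hence $\widehat\mu_x\ge(1+y_x)\mu_x'$, and
$$y_x(N_x-\widehat\mu_x)\le y_x\sqrt{\mu_x}(|\xi_x|+1)-\tfrac12\mu_xy_x^2\le(|\xi_x|+1)^2-\tfrac14\mu_xy_x^2 .$$
For $x>K$, the summand in (A.7) is at most $N_x$. We conclude that
$$\|v^B\|^2+\sum_{K_0<x\le K}\mu_xy_x^2\le4\langle v^B,\xi\rangle+C\Lambda^2. \tag{A.8}$$
Part 2 follows by taking $B=(\tau,\beta]$ with (4.8), and $B=B_0$ with (4.7).

*Part 3.* For $K_0<x\le K+7$, the lower bound on $\widetilde\mu_x$ follows from (4.4) and (4.6). For $x\le K_0$, it follows from Lemma 4.2 and $v_x^{\rm top}\le v_{K_0}^{\rm top}\le|z_{K_0}|+1\le CK$.

Taking $B=B_j\cap(\tau,\infty)$ in (A.8) gives $\|v^B\|\le C(W_j+\Lambda)$. By (4.7),
$$v_{K_0}^{\rm mid}\le C\sum_j\gamma_j(W_j+\Lambda)\le C\Lambda .$$
By (A.6), $v_{K_0}^{\rm lo}\le CK^2\exp\{-(K_0-x_2)^2/(4K)\}\le1$. Both sequences grow by at most a constant factor per step after $K_0$. Now (4.4) and (4.6) give the bound on $\widetilde z_x$. □

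### A.7. Proof of Lemma 4.6

For $K_0<x\le K$, Lemma 4.5 gives
$$-\rho_x=\pi_x+(1-\pi_x)\frac{\widetilde\mu_x-N_x}{\widetilde\mu_x}\le\pi_x+\frac{2(|\widetilde z_x|+|\xi_x|)}{\sqrt{\mu_x}}\le\frac{C\Lambda}{\sqrt{\mu_x}}.$$
For $x>K$, the same bound holds because $\rho_x\ge-1$ and $\mu_x<1$.

Put $k=X_{(n)}$. At a positive support point $u$ of $\widehat G$, the derivative of $u^{-k}F(u)$ is nonnegative by (4.1), and it is zero if $u<M$. Since $\rho_x=-1$ for $x>k$, this says
$$\sum_{i\ge1}i\,\frac{k!\,u^i}{(k+i)!}\le-\sum_{j=1}^kj\,\frac{k!}{(k-j)!\,u^j}\,\rho_{k-j}, \tag{A.9}$$
with equality if $u<M$.

On $\Omega$, $1/\mu_k\le H$, so (4.2) gives $\mu_{k-j}^{-1/2}\le H^{1/2}(C/K)^{j/2}$. If $k-j>K_0$, it follows that $(\rho_{k-j})_-\le C^j\Lambda H^{1/2}K^{-j/2}$. Otherwise $j\ge9$, and Lemma 4.2 gives $(\rho_{k-j})_-\le C^jH^{1/2}K^{1-j/2}$. In both cases,
$$(\rho_{k-j})_-\le\delta^{j+1},\qquad \delta=C(\Lambda^2H/K)^{1/4}.$$
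With $y=\widehat u/(k+1)$, (A.9) implies $1\le\sum_{j\ge1}j(\delta/y)^{j+1}$. This forces $y\le2\delta$. Hence $\widehat u^2\le CK^{3/2}\Lambda H^{1/2}$, and $H\ge1$. □

### A.8. Proof of Lemma 4.7

By Hölder's inequality, a centered variable $Y$ with $EY^2\ge1/2$ and $EY^4\le C$ satisfies $EY_+=E|Y|/2\ge c$. We use this in both parts.

*The first bound.* We may assume that $m$ exceeds a large constant. Let $u^\circ=c_1m$, with $c_1\le1$ so small that the factor $u/\sqrt{x\,t(x-1)}$ in (4.3) is at most $1/2$ for $u\le u^\circ$ and $x\ge K/2$.

For $u\le u^\circ$, (4.1) gives $\sum_{x\ge0}e_u(x)r_x\le0$. For $x>K_0$ we have $r_x\ge-\sqrt{\mu_x}\ge-CK^5$, so these terms sum to at least $-CK^52^{-K/2}$. Thus, on $\Omega$,
$$\langle e_u,z\rangle\ge\langle e_u,\xi\rangle-1/K. \tag{A.10}$$

Let $k=\lfloor u^\circ/\sqrt{2b}\rfloor\asymp m$. By Lemma 4.4 and continuity, for each integer $j\in[k/2,k]$ there is $u_j\le u^\circ$ with $\kappa(u_j)=j^2$. Since $P(X_i=x)\le b^x/x!$,
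$$\operatorname{Var}\langle e_{u_j},\xi\rangle\ge1-\Big(\sum_{x\le K_0}e_{u_j}(x)\frac{C^{x+1}}{\sqrt{x!}}\Big)^2 .$$
Chebyshev's inequality gives $e_{u_j}(x)^2\le\min\{1,j^2/(x-j^2)^2\}$, so the variance is at least $1/2$ when $m$ is large. By (A.1), (A.10) and $P(\Omega^c)\le CK^{-6}$, we obtain $E1_\Omega\langle e_{u_j},z\rangle^2\ge c$.

On the other hand, the variance bound in Lemma 4.4 and the Cauchy–Schwarz inequality give
$$\langle e_{u_j},z\rangle^2\le2\sum_{x\le K_0}\frac{z_x^2}{1+(x-j^2)^2/j^2}\le2\sum_{x\le K_0}\frac{z_x^2}{1+(\sqrt x-j)^2}.$$
The sum over $j$ of the last weights is at most $C$ for all $x$, and at most $C/k$ for $x\le k^2/16$. It is therefore at most $C(x/k^2+1/k)$. Summing over $j$ and using Lemma 4.5(1), we get $ck\le C(U/k^2+D/k)$. This is the first bound.

*The second bound.* We may assume that $d\ge m$ and that $d$ exceeds a large constant. Then $h_{d-1}>\sigma_{2d-2}$, so $\omega$ has at least $d$ support points. Its monic orthogonal polynomials $P_0,\dots,P_{d-1}$ have their zeros in $[0,b]$, and $\int P_i^2d\omega=h_i$. Since $h_{i+1}\le b^2h_i$, we have $h_i\ge C^{-d}\sigma_{2d-2}$ for $i<d$.

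Fix $1\le l\le d/2$. Let $p_{il}$ be the coefficient of $u^l$ in $P_i$, and put
$$\psi=\sum_{i<d}p_{il}P_i/h_i,\qquad c_x=\int\psi(u)u^x\,d\omega(u).$$
Then $|\psi|\le C^d/\sigma_{2d-2}$ on $[0,b]$. The number $c_x$ is the coefficient of $u^l$ in the $L_2(\omega)$ projection of $u^x$ onto polynomials of degree less than $d$. In particular, $c_x=1\{x=l\}$ for $x<d$.

For $x\ge d$, the projection error has at least $d$ distinct zeros in $[0,b]$. Otherwise, multiplying it by the linear factors at its sign changes would contradict orthogonality. So the projection interpolates $u^x$ at $d$ points of $[0,b]$, and Newton's formula gives
$$|c_x|\le\sum_{i<d}\binom xib^{x-i}(1+b)^i\le(1+2b)^x.$$

Since $nF(u)=\sum_xr_xu^x/\sigma_x$, integrating $n\psi F$ against $\omega$ and using Lemma 4.5(1) yields, on $\Omega$,
$$|r_l|\le C^d\frac{\sigma_l}{\sigma_{2d-2}}\Delta+\sum_{x\ge d}C^x\frac{\sigma_l}{\sigma_x}|r_x|. \tag{A.11}$$
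For $x\ge d$, (4.2) gives $\sigma_l/\sigma_x\le C^x/\sqrt{\lceil x/2\rceil!}$. Next, $E1_\Omega\Delta\le Cd$, and $E1_\Omega|r_x|\le C\sqrt d$ for $x\le K_0$. For $x>K_0$, Lemma 4.5(3) gives $|r_x|\le\sqrt{\mu_x}+2N_x/\sqrt{\mu_x}$ on $\Omega$, so $E1_\Omega|r_x|\le Cx^5$.

Thus (A.11) bounds $E1_\Omega|r_l|$ by a quantity that tends to zero as $d\to\infty$, uniformly in $l$. Finally, $\operatorname{Var}\xi_l\ge1/2$, because $P(X_i=l)\le1/e$ for $l\ge1$. Lemma 4.2 now gives $E1_\Omega|z_l|\ge c$, and hence $E1_\Omega z_l^2\ge c^2$. Multiplying by $l$ and summing over $l\le d/2$ proves $U\ge c'd^2$. □

### A.9. Proof of Theorem 3.2

Part 1 follows from Lemmas 4.2, 4.4 and 4.6.

For part 2, take $a=\lambda$, $b=\lambda\vee1$ and $n=\lceil1/p(k|\lambda)\rceil$ with $k\to\infty$. Then $K=k$ and $\mu_K\to1$.

*An event of positive probability.* By the central limit theorem and Lemma 4.4, there is a constant $\Lambda_0$ such that $P(\xi_{K-1}\le-3,\ \Lambda'\le\Lambda_0-1)$ is bounded away from zero. Fix a positive integer $R$, to be chosen below. The event $\{X_{(n)}=K,\ N_K=R\}$ has limiting probability $e^{-1}/R!$.

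Given the number of observations that are at least $K$, the others are independent draws conditioned to be less than $K$. That number is tight. So the law of $(N_x)_{x<K}$ given $\{X_{(n)}=K,\ N_K=R\}$ can be coupled with its unconditional law so that the two differ by $O_P(1)$ observations. This changes $\Lambda'$ and $\xi_{K-1}$ by $o_P(1)$. Hence
$$\mathcal E=\Omega\cap\{X_{(n)}=K,\ N_K=R,\ \xi_{K-1}\le-2,\ \Lambda'\le\Lambda_0\}$$
has probability bounded away from zero. We work on $\mathcal E$, with $K$ large depending on $R$.

*The largest count is fitted.* The inequality $F(K^{3/4})\le0$ and the residual bounds in Appendix A.7 give
$$\rho_K\le\sum_{i\ge1}K^{-i/4}+\sum_{j=1}^KK^{j/4}(\rho_{K-j})_-=O(K^{-1/4}).$$
Hence $\widehat\mu_K\ge R-1$.

*Moderate atoms contribute a bounded amount.* It follows that the summands with $x\ge K$ in (A.5) and in (A.7) add up to at most an absolute constant. These are the only places in Appendix A.6 where the terms in $\Lambda-\Lambda'$ are needed. So Lemma 4.5 holds with $\Lambda_0$ in place of $\Lambda$, provided that the index $K$ is omitted from the sum in part 2.

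In particular, $\widetilde\mu_K\le C\Lambda_0$, $\widetilde\mu_{K-1}\le CK$ and $\pi_{K-1}\le C\Lambda_0/\sqrt K$, so that $\nu_{K-1}^{\rm top}\le C\Lambda_0\sqrt K$. Since $p(K|u)=(u/K)p(K-1|u)$, for any $s>0$ the atoms in $[0,s\sqrt K]$ contribute at most $C\Lambda_0(1+s)$ to $\widehat\mu_K$. Here $C$ does not depend on $R$.

*A gap in the support.* For $1\le j\le\sqrt K$, (4.4) and (4.6) give $\widehat\mu_{K-j}\ge\mu_{K-j}-\frac12\sqrt{\mu_{K-j}}$. Therefore
$$\rho_{K-1}\le-c/\sqrt K,\qquad (\rho_{K-j})_+\le C^j\Lambda_0K^{-j/2}.$$
By Lemma 4.2, the second bound also holds for $j>\sqrt K$. Since $M=\infty$, equality holds in (A.9), and every positive atom $u$ satisfies
$$\sum_{i\ge1}i(u/K)^i\ge\frac{c\sqrt K}{u}-\Lambda_0\sum_{j\ge2}j\Big(\frac{C\sqrt K}{u}\Big)^j .$$
Choose $s$, depending only on $\Lambda_0$ and $\lambda$, so that the right side is at least $c\sqrt K/(2u)$ for $u>s\sqrt K$. The left side is at most $4u/K$ for $u\le K/2$. So every atom above $s\sqrt K$ is at least $c'K^{3/4}$.

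Finally, choose $R$ with $R-1\ge2C\Lambda_0(1+s)$. On $\mathcal E$, the fitted posterior at $K$ then gives mass at least $1/2$ to atoms of size at least $c'K^{3/4}$. Hence $\widehat t(X_{(n)})\ge c'K^{3/4}/2$. □
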